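\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{prob}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\tG}{\tilde{\mathbf{G}}}
\newcommand{\tg}{\tilde{\mathbf{g}}}
\newcommand{\hH}{\hat{\mathbf{H}}}
\newcommand{\hh}{\hat{\mathbf{h}}}
\newcommand{\hA}{\hat{\mathbf{A}}}
\newcommand{\hB}{\hat{\mathbf{B}}}
\newcommand{\hC}{\hat{\mathbf{C}}}
\newcommand{\hb}{\hat{\mathbf{b}}}
\newcommand{\hc}{\hat{\mathbf{c}}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\Din}{\hat{\boldsymbol{\Delta}}_{i}}
\newcommand{\Dout}{\hat{\boldsymbol{\Delta}}_{o}}

\journal{}

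\begin{document}

\begin{frontmatter}

\title{A short time-domain proof of the $\mathcal{H}_2$ optimality conditions for model approximation with input/output delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, a short and self-contained proof is given of the first-order conditions of Pontes Duff, Poussot-Vassal and Seren for the $\Htwo$ approximation of a real transfer function $\bG(s)$ by a real reduced model with semi-simple poles and input/output delays. Firstly, a change of the time variable moves the delays onto $\bG$. The three tangential interpolation conditions are then read off a single differential, for any real $\bG\in\Htwo$. Secondly, when $\bG$ is rational with semi-simple poles, one more differentiation gives the conditions on the delays. These are equalities for positive delays and inequalities for zero delays, where an example shows that equality can fail. No contour integral, Gramian or delay-free optimality theorem is used.
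\end{abstract}

\end{frontmatter}

\section{Introduction}

A system which responds only after a dead time is often approximated better by a small model with delays than by a larger one without. When no delay is allowed, an $\Htwo$-optimal model with simple poles interpolates the original one tangentially at the mirror images of these poles. This has been proved through orthogonality relations and residue calculus~\cite{ML,GAB}, through Gramians~\cite{VGA}, by perturbing one pole or residue at a time~\cite{BG}, by Wirtinger calculus~\cite{MBG} and by Riemannian geometry~\cite{MBDG}. There are also versions for a finite time horizon~\cite{SG} and for reproducing kernel spaces~\cite{DAKV}. Reduced models with delay were studied through Lyapunov equations in~\cite{Halevi}. Their interpolatory optimality conditions are due to Pontes Duff, Poussot-Vassal and Seren~\cite[Theorem~4.1]{PPS}; see also~\cite{PPS18}.\footnote{All numbering and comparisons refer to~\cite{PPS}. The texts of~\cite{Halevi,PPS18} were not consulted, and the description of~\cite{Halevi} follows~\cite{PPS}.} The proof in~\cite{PPS} evaluates a delayed inner product by contour integration, imports the poles/residues norm formula of~\cite{GAB}, expands the error into double sums and computes their gradients term by term.

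In this paper, that theorem is proved without any of these four steps. Two simplifications make this possible.
\begin{itemize}
\item The computation is done on impulse responses. The delays are then removed by a substitution, and the only inner product formula required is the definition of the Laplace transform.
\item The error is written with a pairing which contains no complex conjugate. It is then holomorphic in the realization, so that a real optimum is critical in every complex direction. Real, complex and repeated poles are treated together, and the three interpolation conditions say that one scalar function has a critical point.
\end{itemize}
The ingredients are classical. Orthogonality of the error to the variations of the model goes back to~\cite{ML,GAB}, moving a single mode is the method of~\cite{BG}, and impulse responses are paired with exponentials in~\cite{SG}. The time advance from which the proof starts is noticed, after the theorem and for scalar systems, in~\cite[Remark~4.2]{PPS}. The final differentiation in the delays is also that of~\cite{PPS}. The contribution is the short argument obtained by combining them, which proves the delay-free theorem along the way instead of quoting it.

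The statement differs from that of~\cite{PPS} in two respects. The interpolation conditions are obtained for every real $\bG\in\Htwo$, rational or not. The equalities on the delays are stated in~\cite{PPS} without restriction, but their derivation presumes an interior optimum, and they can be false at a zero delay. They are proved here for positive delays, together with the inequalities which replace them at zero.

Section~\ref{sec:not} fixes the setting and Section~\ref{sec:pre} establishes two identities. The theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:ex} solves two examples by hand, one of them with a zero optimal delay, and Section~\ref{sec:con} concludes.

\section{Notations and problem statement}\label{sec:not}

\paragraph{Notations}
The space $\Htwo^{n_y\times n_u}$ consists of the Laplace transforms $\mathbf{F}(s)=\int_0^\infty\mathbf{f}(t)e^{-st}dt$, $\operatorname{Re}s>0$, of square integrable $n_y\times n_u$ matrix functions. A transfer function and its impulse response are denoted by the same letter, in upper and lower case, and $\mathbf{F}$ is called \emph{real} when $\mathbf{f}$ is. Define the symmetric bilinear pairing
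\[
[\mathbf{f}_1,\mathbf{f}_2]=\int_0^\infty\trace\big(\mathbf{f}_1(t)^T\mathbf{f}_2(t)\big)\,dt ,
\]
with no conjugation even for complex arguments. By Plancherel's theorem, $\|\mathbf{F}\|_{\Htwo}^2=[\mathbf{f},\mathbf{f}]$ for real $\mathbf{F}$. The diagonal matrix whose only non-zero entry is a $1$ in position $l$ is written $\mathbf{D}_l$, whatever its size.

A delay model of order $n$ is a product $\hH_d=\Dout\hH\Din$, where
\[
\hH(s)=\hC(s\mathbf{I}-\hA)^{-1}\hB,\quad
\Din(s)=\diag(e^{-s\hat\tau_l})_{l=1}^{n_u},\quad
\Dout(s)=\diag(e^{-s\hat\gamma_m})_{m=1}^{n_y}.
\]
Here $\hA,\hB,\hC$ are real, $\hA$ is $n\times n$ with eigenvalues in the open left half-plane, and $\hat\tau_l,\hat\gamma_m\ge0$. An invertible descriptor matrix can be absorbed into $\hA$ and $\hB$.

\paragraph{Problem statement}
The approximation problem of~\cite{PPS} is the following.

\begin{prob}[$\Htwo$ approximation with delays]\label{pb}
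Given a real $\bG\in\Htwo^{n_y\times n_u}$, minimize $\cJ=\|\bG-\hH_d\|_{\Htwo}^2$ over the delay models of order $n$.
\end{prob}

Local optimality refers to the parameters $(\hA,\hB,\hC,\hat\tau,\hat\gamma)$. Since $\hH_d$ depends continuously on them, this includes local optimality for the $\Htwo$ distance.

The reduced model has \emph{semi-simple poles} if $\hA=\mathbf{V}\diag(\hl_1,\dots,\hl_n)\mathbf{V}^{-1}$ for some complex $\mathbf{V}$. The $\hl_k$ need not be distinct. With $\hc_k$ the columns of $\hC\mathbf{V}$ and $\hb_k^T$ the rows of $\mathbf{V}^{-1}\hB$,
\begin{equation}\label{eq:H}
\hH(s)=\sum_{k=1}^n\frac{\hc_k\hb_k^T}{s-\hl_k},\qquad
\hh(t)=\hC e^{\hA t}\hB=\sum_{k=1}^n\hc_k\hb_k^Te^{\hl_kt}.
\end{equation}
The conditions on the delays involve the poles of $\bG$. For these conditions only, it is assumed as in~\cite{PPS} that
\begin{equation}\label{eq:G}
\bG(s)=\sum_{j=1}^N\frac{\mathbf{l}_j\mathbf{r}_j^T}{s-\mu_j},\qquad
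\bg(t)=\sum_{j=1}^N\mathbf{l}_j\mathbf{r}_j^Te^{\mu_jt},\qquad\operatorname{Re}\mu_j<0 .
\end{equation}

\section{Preliminary results}\label{sec:pre}

The first identity turns a pairing into a point evaluation.

\begin{prop}[Pairing with one mode]
For $\mathbf{F}\in\Htwo^{n_y\times n_u}$, $\mathbf{c}\in\mathbb{C}^{n_y}$, $\mathbf{b}\in\mathbb{C}^{n_u}$ and $\operatorname{Re}\lambda<0$,
\begin{equation}\label{eq:eval}
[\mathbf{f},\mathbf{c}\mathbf{b}^Te^{\lambda t}]=\mathbf{c}^T\mathbf{F}(-\lambda)\mathbf{b}.
\end{equation}
\end{prop}

\begin{proof}
Both sides are $\int_0^\infty\mathbf{c}^T\mathbf{f}(t)\mathbf{b}\,e^{\lambda t}dt$.
\end{proof}

The second one moves the delays onto $\bG$. Let $\tG$ be the system obtained by advancing each entry of $\bg$:
\[
\tilde g_{ml}(t)=g_{ml}(t+\hat\gamma_m+\hat\tau_l),\qquad t\ge0 .
\]
Under~\eqref{eq:G}, this multiplies the $(m,l)$ entry of the $j$th mode by $e^{\mu_j\hat\gamma_m}e^{\mu_j\hat\tau_l}$, so that
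\begin{equation}\label{eq:Gt}
\tg(t)=\sum_{j=1}^N\Dout(-\mu_j)\,\mathbf{l}_j\mathbf{r}_j^T\,\Din(-\mu_j)\,e^{\mu_jt}.
\end{equation}
Thus $\tG$ is the auxiliary model of~\cite[Eq.~(11)]{PPS}.\footnote{There, $\mathbf{l}_j^T\mathbf{r}_j$ is a misprint for $\mathbf{l}_j\mathbf{r}_j^T$. Likewise, $\mathbf{l}_k$ in~\cite[Eq.~(13)]{PPS} stands for $\mathbf{l}_j$.}

\begin{prop}[Transfer of the delays]
For every real $\bG\in\Htwo^{n_y\times n_u}$ and every delay model,
\begin{equation}\label{eq:gap}
\cJ=[\bg,\bg]-2[\tg,\hh]+[\hh,\hh].
\end{equation}
\end{prop}

\begin{proof}
With $\theta=\hat\gamma_m+\hat\tau_l$, the contribution of the entry $(m,l)$ to $\cJ$ is
\[
\int_0^\infty g_{ml}(t)^2dt-2\int_\theta^\infty g_{ml}(t)\hat h_{ml}(t-\theta)\,dt+\int_\theta^\infty\hat h_{ml}(t-\theta)^2dt .
\]
Replace $t$ by $t+\theta$ in the last two integrals and sum over $m$ and $l$.
\end{proof}

\section{Approximation with input/output delays: proof of the $\Htwo$ optimality conditions}\label{sec:main}

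The optimality conditions follow by differentiating~\eqref{eq:gap}, with~\eqref{eq:eval} applied once to the modes of $\hh$ and once to those of $\tg$.

\begin{theorem}[First-order conditions, after {\cite[Theorem~4.1]{PPS}}]\label{th}
Let $\bG\in\Htwo^{n_y\times n_u}$ be real, and let $\hH_d=\Dout\hH\Din$ be a local optimum of Problem~\ref{pb} with semi-simple poles, as in~\eqref{eq:H}.

\noindent\textup{(i)} For $k=1,\dots,n$,
\begin{equation}\label{eq:interp}
\left\{\begin{aligned}
\hH(-\hl_k)\hb_k&=\tG(-\hl_k)\hb_k,\\
\hc_k^T\hH(-\hl_k)&=\hc_k^T\tG(-\hl_k),\\
\hc_k^T\hH'(-\hl_k)\hb_k&=\hc_k^T\tG'(-\hl_k)\hb_k .
\end{aligned}\right.
\end{equation}
\textup{(ii)} Suppose that $\bG$ has the form~\eqref{eq:G}, and for $l=1,\dots,n_u$ and $m=1,\dots,n_y$ put
\begin{equation}\label{eq:delay}
\left\{\begin{aligned}
S_l&=\sum_{j=1}^N\mu_j\mathbf{l}_j^T\Dout(-\mu_j)\hH(-\mu_j)\mathbf{D}_l\Din(-\mu_j)\mathbf{r}_j,\\
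T_m&=\sum_{j=1}^N\mu_j\mathbf{l}_j^T\mathbf{D}_m\Dout(-\mu_j)\hH(-\mu_j)\Din(-\mu_j)\mathbf{r}_j .
\end{aligned}\right.
\end{equation}
Then $S_l\le0$, with equality if $\hat\tau_l>0$, and $T_m\le0$, with equality if $\hat\gamma_m>0$.
\end{theorem}

\begin{proof}
(i) Fix the delays, and let $\mathbf{E}=\tG-\hH$ be taken at the optimum. For complex $(\hA,\hB,\hC)$ near the optimum, $\hh(t)=\hC e^{\hA t}\hB$ is holomorphic in the matrix entries and uniformly $O(e^{-\alpha t})$ for some $\alpha>0$. The right-hand side of~\eqref{eq:gap} is therefore holomorphic in these entries, and may be differentiated under the integral sign. Its differential at the optimum is $-2[\mathbf{e},d\hh]$. Its partial derivatives vanish there, because they can be computed with real increments. Hence $[\mathbf{e},d\hh]=0$ for every \emph{complex} variation of $(\hA,\hB,\hC)$.

Now keep $\mathbf{V}$ fixed and vary only the triple $(\hc_k,\hb_k,\hl_k)$ in~\eqref{eq:H}. By~\eqref{eq:eval}, with the function $\mathbf{E}$ held fixed,
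\begin{align*}
0=[\mathbf{e},d\hh]&=d\big(\hc_k^T\mathbf{E}(-\hl_k)\hb_k\big)\\
&=d\hc_k^T\,\mathbf{E}(-\hl_k)\hb_k+\hc_k^T\mathbf{E}(-\hl_k)\,d\hb_k-\hc_k^T\mathbf{E}'(-\hl_k)\hb_k\,d\hl_k .
\end{align*}
The three increments are arbitrary, so their coefficients vanish. This is~\eqref{eq:interp}.

(ii) Fix $\hH$. By~\eqref{eq:gap}, the delays locally maximize the real quantity $[\hh,\tg]$. By~\eqref{eq:Gt} and~\eqref{eq:eval},
\begin{equation}\label{eq:cross}
[\hh,\tg]=\sum_{j=1}^N\mathbf{l}_j^T\Dout(-\mu_j)\hH(-\mu_j)\Din(-\mu_j)\mathbf{r}_j .
\end{equation}
The derivatives of this sum in $\hat\tau_l$ and $\hat\gamma_m$ are $S_l$ and $T_m$. Every delay can be increased, which gives the inequalities. A positive delay can also be decreased, which gives the equalities.
\end{proof}

\begin{remark}[Positive delay on every channel]
All the sums~\eqref{eq:delay} vanish as soon as $\hat\gamma_m+\hat\tau_l>0$ for every pair $(m,l)$, even if some individual delays are zero. Indeed, either all the $\hat\tau_l$ or all the $\hat\gamma_m$ are then positive. Since $\sum_l\mathbf{D}_l=\mathbf{I}$, one has $\sum_lS_l=\sum_mT_m$. One side is zero, and no term on the other side is positive.
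\end{remark}

\subsection{Scope of the theorem}

The hypotheses of~\cite{PPS} can be read in several ways. The observations below, which are not used in the proof, show that the other readings are covered as well.

\begin{itemize}
\item \textbf{Arbitrary decompositions.} Let $\hH_d$ be locally optimal for the $\Htwo$ distance among models of order at most $n$. If $\hH$ has McMillan degree $n$, any $n$-term poles/residues decomposition is a minimal realization. It is thus similar to $(\hA,\hB,\hC)$ and arises from some $\mathbf{V}$. If the degree is smaller, as happens with a singular descriptor matrix, any small real mode $\varepsilon\mathbf{c}\mathbf{b}^Te^{\lambda t}$, $\lambda<0$, may be added to $\hh$. Then~\eqref{eq:gap} and~\eqref{eq:eval} give $\mathbf{c}^T\mathbf{E}(-\lambda)\mathbf{b}=0$. Hence $\mathbf{E}\equiv0$, and~\eqref{eq:interp} holds for any decomposition. Part~(ii) uses no decomposition of $\hH$.

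\item \textbf{Poles and directions as parameters.} Suppose that optimality is known only with respect to the triples $(\hc_k,\hb_k,\hl_k)$, listed as real triples and conjugate pairs. In the proof of~(i), replace the matrix entries by the real coordinates of this list. A conjugate pair reads $x\pm iy$, and its members become independent when $x$ and $y$ are complex, so the same argument applies.

\item \textbf{All-pass factors.} Let $\Din,\Dout$ be fixed real matrix functions, bounded and analytic in the right half-plane and unitary on the imaginary axis. Define $\tg$ by~\eqref{eq:Gt} with both factors transposed. Unitarity gives $[\hh_d,\hh_d]=[\hh,\hh]$, and~\eqref{eq:eval} shows that $[\hh_d,\bg]$ and $[\hh,\tg]$ both equal the sum in~\eqref{eq:cross}. So~\eqref{eq:gap} and part~(i) remain true for $\bG$ of the form~\eqref{eq:G}.
\end{itemize}

\subsection{Structured input/output delays}

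The proof of~(i) moves no delay, and the proof of~(ii) moves one at a time. If some delays are prescribed, for instance set to zero, then~(i) still holds, and so does~(ii) for each delay left free.

\section{Application to two closed-form examples}\label{sec:ex}

Take $n=1$ and
\[
\bG_\pm(s)=\frac1{s+1}\pm\frac1{s+2},\qquad
\hH_d(s)=\frac{\phi\,e^{-s\tau}}{s+a},\qquad a>0,
\]
where $\tau\ge0$ is the total delay. With $x=e^{-\tau}\in(0,1]$, formulas~\eqref{eq:Gt}, \eqref{eq:gap} and~\eqref{eq:delay} give
\begin{gather*}
\tG(s)=\frac{x}{s+1}\pm\frac{x^2}{s+2},\qquad
\cJ=\|\bG_\pm\|_{\Htwo}^2-2\phi\,\tG(a)+\frac{\phi^2}{2a},\\
S_1=T_1=-\phi\Big(\frac{x}{a+1}\pm\frac{2x^2}{a+2}\Big).
\end{gather*}
The best residue is $\phi=2a\tG(a)>0$, which is the condition $\hH(a)=\tG(a)$. It remains to maximize $a\tG(a)^2$ over $x$ and $a$.

For $\bG_-$, the best $x$ is $(a+2)/(2a+2)<1$. The optimal delay is thus positive, and substitution gives $S_1=0$. Then $\tG(a)=(a+2)/(4(a+1)^2)$, and $a\tG(a)^2$ is largest when $a^2+3a-2=0$, that is for $a=(\sqrt{17}-3)/2$ and $\tau\approx0.198$. The same quadratic equation expresses the equality of
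\[
\hH'(a)=-\frac{a+2}{8a(a+1)^2}\qquad\text{and}\qquad\tG'(a)=-\frac{a+3}{4(a+1)^3},
\]
in agreement with~\eqref{eq:interp}.

For $\bG_+$, the value $\tG(a)$ increases with $x$, so the best delay is $\tau=0$. The positive function $a\bG_+(a)^2$ tends to zero as $a\to0$ and as $a\to\infty$, so a global optimum exists. At this optimum,
\[
S_1=T_1=-\phi\Big(\frac1{a+1}+\frac2{a+2}\Big)<0 .
\]
The equalities of~\cite[Eq.~(13)]{PPS} can therefore fail at a zero delay, and the distinction made in Theorem~\ref{th}(ii) cannot be dropped.

\section{Conclusion}\label{sec:con}

The optimality conditions of~\cite{PPS} have been derived from a translation in time and the definition of the Laplace transform. For a real $\bG\in\Htwo$ and an optimum with semi-simple poles, the interpolation conditions state that $\mathbf{c}^T(\tG-\hH)(-\lambda)\mathbf{b}$ is stationary in $(\mathbf{c},\mathbf{b},\lambda)$ at each mode of $\hH$. For rational $\bG$ with semi-simple poles, the remaining conditions state that $[\hh,\tg]$ is stationary in each positive delay and has a non-positive derivative in each zero delay.

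\begin{thebibliography}{99}

\bibitem{ML} L.~Meier, D.~G.~Luenberger, Approximation of linear constant systems, IEEE Trans. Automat. Control 12 (1967) 585--588.

\bibitem{GAB} S.~Gugercin, A.~C.~Antoulas, C.~Beattie, $\mathcal{H}_2$ model reduction for large-scale linear dynamical systems, SIAM J. Matrix Anal. Appl. 30 (2008) 609--638.

\bibitem{VGA} P.~Van Dooren, K.~A.~Gallivan, P.-A.~Absil, $\mathcal{H}_2$-optimal model reduction of MIMO systems, Appl. Math. Lett. 21 (2008) 1267--1273.

\bibitem{BG} C.~Beattie, S.~Gugercin, Model reduction by rational interpolation, arXiv:1409.2140 (2014).

\bibitem{MBG} P.~Mlinari\'c, P.~Benner, S.~Gugercin, Interpolatory $\mathcal{H}_2$-optimality conditions for structured linear time-invariant systems, arXiv:2310.10618 (2023).

\bibitem{MBDG} P.~Mlinari\'c, C.~A.~Beattie, Z.~Drma\v{c}, S.~Gugercin, IRKA is a Riemannian gradient descent method, arXiv:2311.02031 (2023).

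\bibitem{SG} K.~Sinani, S.~Gugercin, $\mathcal{H}_2(t_f)$ optimality conditions for a finite-time horizon, arXiv:1806.10797 (2018).

\bibitem{DAKV} T.~D\'ozsa, A.~Angino, R.~Krause, M.~Voigt, Norm-optimal model order reduction in reproducing kernel Hilbert spaces, arXiv:2610.28224 (2026).

\bibitem{Halevi} Y.~Halevi, Reduced-order models with delay, Internat. J. Control 64 (1996) 733--744.

\bibitem{PPS} I.~Pontes Duff, C.~Poussot-Vassal, C.~Seren, Optimal $\mathcal{H}_2$ model approximation based on multiple input/output delays systems, arXiv:1511.05252 (2015).

\bibitem{PPS18} I.~Pontes Duff, C.~Poussot-Vassal, C.~Seren, $\mathcal{H}_2$-optimal model approximation by input/output-delay structured reduced order models, Systems Control Lett. 117 (2018) 60--67.

\end{thebibliography}

\end{document}
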